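# The Communication Cost of Koopman Learning from Sequential Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much agents that observe a system in turns must communicate to learn its Koopman spectrum. Suppose that the lifted data span an invariant subspace of dimension $d$, and that each trajectory runs $r$ snapshots beyond its share of a basis of this subspace. When the total surplus and the individual sensing windows are small fractions of $d$, exchanging $\Theta(d^2/r)$ real numbers is necessary and sufficient, whatever the number of rounds. A single eigenvalue, or a single entry of a forecast, has the same order of cost. For a hand-off between two groups of agents, the leading constant is also determined. A one-round algorithm attains the optimal order and extends, with logarithmic overhead, to delay-model fitting on arbitrary data in finite precision.

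## 1. Introduction

The Koopman operator describes a nonlinear system through the linear evolution of its observables (Koopman, 1931). Dynamic mode decomposition (DMD) and its extended version estimate this operator from snapshots, and the resulting eigenvalues and modes are used for stability analysis and prediction (Rowley et al., 2009; Williams et al., 2015).

When the snapshots belong to different agents, communication becomes the limiting resource. Liu et al. (2020) distribute the learning task under a decomposition of the state. Azarbahram et al. (2025) study *sequential observations*, where each agent sees the whole state during its own time window. Their proportional–integral consensus law converges exponentially to a centralized least-squares solution. With $n$ observables, however, every agent broadcasts $n^2$ numbers per iteration, a cost they identify as a concern for large $n$. This raises the question of how much communication the problem itself requires.

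General lower bounds do not answer it. Quadratic bounds are known for unstructured linear systems, with algebraic messages (Luo and Tsitsiklis, 1993) and with bits (Dagan et al., 2019; Vempala et al., 2020); see also Ghadiri et al. (2024). Trajectory data are more special, because one recurrence holds at every time shift and couples the agents' inputs. Moreover, the classical test for smooth messages, the rank of a mixed Hessian (Abelson, 1980), gives only a linear bound for an entry of the solution of a linear system.

On the algorithmic side, compressed DMD recovers the eigenvalues from a sketch whose dimension is at least the rank of the data (Brunton et al., 2013). It is also known that time delays can replace measurements. This idea underlies the block Wiedemann algorithm (Coppersmith, 1994) and Hankel DMD (Arbabi and Mezić, 2017), and Pan and Duraisamy (2020) relate the necessary number of delays to a controllability index. Our basic algorithm combines these two known ideas. The main result is that no interactive protocol improves on it by more than a constant factor.

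The contributions are the following.

- We prove a lower bound across every cut of the network, for every sensing schedule and any number of rounds (Theorem 2). For one trajectory with $N$ transitions and $d$ modes, it shows that the cost of the spectrum is
$$\Theta\Big(d+\frac{d^2}{N-d+1}\Big).$$
Thus a trajectory that is longer than necessary by a fixed percentage reduces the cost from quadratic to linear.
- We give a protocol that matches the leading constant of this bound when trajectories are handed from one group to another (Theorem 3). For a fixed number of snapshots, $J$ short trajectories cost asymptotically $J$ times as much as one long trajectory.
- For arbitrary nonlinear or noisy data, we show that a sketch larger by a logarithmic factor preserves a weighted delay residual (Theorem 4). Its bit cost is optimal among one-way protocols up to one logarithmic factor (Theorem 5).

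Section 2 formulates the problem and Section 3 states the results. Section 4 evaluates the bounds and discusses their scope, and Section 5 concludes. The proofs are in the Appendix.

**Notations and graph definition.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $M^\dagger$ for the pseudoinverse, and $a_+=\max\{a,0\}$. Vertical stacking is denoted by $\operatorname{col}$. Polynomials in the variable $\zeta$ are identified with their coefficient vectors, and smooth means $C^\infty$. A square matrix $H$ is *cyclic* if each eigenvalue has geometric multiplicity one. In that case $\dim\ker q(H)\le\deg q$ for every nonzero polynomial $q$. The agents are the vertices of a connected undirected graph. A *cut* is a partition of the agents into two groups $A$ and $B$.

## 2. Preliminaries and Problem Statement

Consider a system $x_{k+1}=f(x_k)$ on a set $\mathcal M$ and a shared dictionary $\Psi:\mathcal M\to\mathbb R^n$. The network records $J$ lifted trajectories
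$$z_{i,k}=\Psi(x_{i,k}),\qquad 1\le i\le J,\quad 0\le k<\nu_i+r,$$
where $\nu_i,r\ge1$. Each snapshot is held by at least one agent. Put
$$d=\nu_1+\dots+\nu_J,\qquad S=d+Jr .$$
The matrix of all snapshots is $Z\in\mathbb R^{n\times S}$. The *leading* snapshots, those with $k<\nu_i$, form $Z_0\in\mathbb R^{n\times d}$. We call $r$ the *surplus*.

The data are *admissible* if there is a matrix $K$ such that $z_{i,k+1}=Kz_{i,k}$, the columns of $Z_0$ are a basis of a $K$-invariant subspace $\mathcal Z$, and the matrix $H\in\mathbb R^{d\times d}$ defined by
$$KZ_0=Z_0H$$
is cyclic. For $J=1$, this only says that the lifted trajectory is linear and has rank $d$.

If $X,Y$ collect all consecutive pairs, the minimum-norm minimizer of $\|Y-KX\|_F$ is $K^*=YX^\dagger=Z_0HZ_0^\dagger$. Hence $H$ carries the Koopman eigenvalues present in the data. Once $H$ is known, every Koopman mode and every future snapshot is a known linear combination of the leading snapshots, to which each agent contributes one vector.

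We use polynomial notation. For $m\in\mathbb Z$, let $\mathbb P_m$ be the space of tuples $v=(v_1,\dots,v_J)$ of polynomials with $\deg v_i<\nu_i+m$, and let $e_i$ be the $i$-th unit tuple. Then $\mathbb P_0=\mathbb R^d$, $\mathbb P_r=\mathbb R^S$, and $Zv=\sum_{i,k}v_{i,k}z_{i,k}$. For admissible data, $Z(qv)=q(K)Zv$ whenever $v,qv\in\mathbb P_r$. Define $\theta_i\in\mathbb P_0$ and $c_i\in\mathbb P_1$ by
$$z_{i,\nu_i}=Z_0\theta_i,\qquad c_i=\zeta^{\nu_i}e_i-\theta_i .$$
The matrix $H$ maps $\zeta^ke_i$ to $\zeta^{k+1}e_i$ for $k<\nu_i-1$, and it maps $\zeta^{\nu_i-1}e_i$ to $\theta_i$. We consider three tasks:

- **(a)** the characteristic polynomial of $H$;
- **(b)** one smooth scalar function of $\theta=(\theta_1,\dots,\theta_J)$ with nonvanishing gradient, such as $\operatorname{tr}H$ or a simple real eigenvalue;
- **(c)** one entry of the next, unobserved snapshot $Kz_{i,\nu_i+r-1}$.

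A *protocol* is a finite sequence of real numbers. Each is announced by one agent as a function of its snapshots and the earlier announcements. One agent then forms the output in the same way. The *cost* is the number of announcements. Relaying is free, which strengthens the lower bounds. Conversely, a protocol of cost $C$ can be run on a spanning tree with at most $C$ numbers per link. For the cost *across a cut*, each group pools its data, and only messages between the groups count.

Since one real number can encode many, some regularity is necessary. Following Abelson (1980) and Luo and Tsitsiklis (1991), we require smoothness, but only locally. A protocol is *regular* if, on some nonempty open set of admissible data, the sequence of senders is fixed, the messages depend smoothly on the data, and the output is correct.

Every correct semialgebraic protocol of bounded length is regular, because semialgebraic functions are smooth on a dense open set. This covers arithmetic, comparisons, pseudoinverses and eigendecompositions. For semialgebraic tasks it also covers shared randomness. Indeed, by Fubini's theorem some seed succeeds on a semialgebraic set of positive measure, and such a set has an interior point.

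The problem is to find the least cost of a regular protocol.

## 3. Main Results

The basic protocol needs one round and no step size.

> **Algorithm 1. Sketch-and-delay Koopman learning**
>
> **Input:** a matrix $\Gamma\in\mathbb R^{s\times n}$ with independent $\mathcal N(0,1/s)$ entries, generated from a shared seed.
>
> 1. One holder of each snapshot announces $y_{i,k}=\Gamma z_{i,k}$.
> 2. Form $\bar y_{i,k}=\operatorname{col}(y_{i,k},\dots,y_{i,k+r-1})$ for $0\le k\le\nu_i$.
> 3. Form $\bar X=[\bar y_{i,k}]$ and $\bar Y=[\bar y_{i,k+1}]$, over all $i$ and all $k<\nu_i$.
>
> **Output:** $\bar X^\dagger\bar Y$.

Two features explain its efficiency.

- A delay vector has $sr$ entries, although only $s$ numbers are sent per snapshot.
- The delays run across hand-offs, so no agent needs a long sensing window.

**Theorem 1.** *For admissible data and $s=\lceil d/r\rceil$, Algorithm 1 returns $H$ with probability one. Its cost is $S\lceil d/r\rceil$, independently of $n$.*

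For a cut, let $S_A$ and $S_B$ be the numbers of snapshots held by the two groups. Their *deficits* are
$$u_A=d-S_A,\qquad u_B=d-S_B .$$
The next theorem is the main result.

**Theorem 2.** *Consider any allocation of the snapshots and any cut with $u_A,u_B\ge r$. Across this cut, every regular protocol for task (a) costs at least*
$$\frac{(u_A-r)(u_B-r)}{r}. \tag{1}$$
*Every regular protocol for task (b) or (c) costs at least half of (1).*

The bound holds on every open set of admissible data, so it is not caused by exceptional trajectories. Its leading constant is attained when each trajectory is handed over once.

**Theorem 3.** *Let $1\le m<\min_i\nu_i$. Suppose that $A$ holds the snapshots $z_{i,k}$ with $k<\nu_i-m$. Suppose that $B$ holds the others, and possibly the last snapshot of $A$ in each trajectory. If $u_A,u_B\ge r$, the optimal cost $C^*$ of task (a) across the cut satisfies*
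$$\frac{u_Au_B}{r}-d\;\le\;C^*\;\le\;\frac{u_Au_B}{r}+3Jd .$$
*The upper bound is achieved by a two-round protocol that recovers $H$ with probability one for all admissible data.*

In particular, $C^*=(1+o(1))\,u_Au_B/r$ when both deficits are of order $d$ and $Jr=o(d)$.

Now list the snapshots in time order, one trajectory after another. Call the allocation *sequential* if the agents hold successive blocks of this list, and adjacent blocks share at most one snapshot.

**Corollary 1.** *Consider a sequential allocation in which no agent holds more than $d/4$ snapshots. If $Jr\le d/8$, the optimal cost of each of the tasks (a), (b) and (c) lies between $d^2/(128r)$ and $2d^2/r$. If $J=1$, the optimal cost of task (a) is $\Theta(d+d^2/r)$ for every $r\ge1$.*

A single trajectory with $N$ transitions has $r=N-d+1$, which gives the formula in the Introduction.

In applications the dictionary is rarely invariant, and messages have finite precision. We therefore drop admissibility and treat $r$ as a design parameter. Fix an integer $b\ge1$, and define weights $g_j$ by
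$$g(\zeta)=\sum_j g_j\zeta^j=\Big(\frac{1+\zeta+\dots+\zeta^{h-1}}{h}\Big)^{b},\qquad h=\lceil r/b\rceil .$$
Then $\deg g<r$ and $\sum_jg_j=1$. For $v\in\mathbb P_1$, put
$$R_Z(v)=\Big(\sum_{j<r}g_j^2\,\|Z(\zeta^jv)\|^2\Big)^{1/2}.$$
For $v=\zeta^{\nu_i}e_i-\theta_i$, this is the weighted error made by predicting $z_{i,\nu_i+j}$ from earlier snapshots with the coefficients $\theta_i$. It is measured on the full, unsketched data.

**Theorem 4.** *Let $Z\in\mathbb R^{n\times S}$ be arbitrary, let $\epsilon,\gamma\in(0,1)$, and let*
$$s\ge\epsilon^{-2}\big(12\,Sb/r+4\ln(4S/\gamma)\big),\qquad \eta\ge5\cdot2^{-b}\|Z\|_F .$$
*With probability at least $1-\gamma$, every rounded sketch $\hat Z$ with $\|\hat Z-\Gamma Z\|_F\le2^{-b}\|Z\|_F$ satisfies*
$$|R_{\hat Z}(v)-R_Z(v)|\le\epsilon R_Z(v)+\eta\|v\|\qquad\text{for all }v\in\mathbb P_1. \tag{2}$$
*Consequently, if $\hat c$ minimizes $R_{\hat Z}(v)+\eta\|v\|$ over $\zeta^{\nu_i}e_i+\mathbb P_0$, then every $v$ in this set satisfies*
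$$(1-\epsilon)R_Z(\hat c)\le(1+\epsilon)R_Z(v)+2\eta\|v\|. \tag{3}$$

If information only travels forward in time, the order $d^2/r$ is also necessary in bits, even for stable and well-conditioned data.

**Theorem 5.** *Let $d$ be sufficiently large, and let $J=1$, $r\le d/100$, $n\ge9d$ and $0<\varepsilon\le d^{-3}$. Consider admissible data for which $H$ is Schur stable and every window $[z_j,\dots,z_{j+d-1}]$, $0\le j\le r$, has singular values in $[1/8,2]$. Group $A$ holds the first $\lfloor d/2\rfloor$ snapshots and sends one bit string to $B$, which holds the rest. Both may use arbitrary measurable functions and shared randomness. For $B$ to find $\theta$ within Euclidean error $\varepsilon$ with probability $2/3$,*
$$\Omega\Big(\frac{d^2}{r}\log\frac1\varepsilon\Big)\ \text{bits are necessary, and}\quad O\Big(\frac{d^2}{r}\log^2\frac1\varepsilon\Big)\ \text{bits suffice.}$$

## 4. Numerical illustration

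The figures in this section are evaluations of the bounds, not simulations.

In the crowd-monitoring example of Azarbahram et al. (2025), three agents observe nine transitions with $n=400$. Their 600 iterations announce $2.88\times10^8$ numbers. For any admissible trajectory of this size, Algorithm 1 finds $H$ with at most 90 numbers. Each predicted frame then costs 400 numbers per agent.

Table 1 takes $d=10^4$ and hands each trajectory from $A$ to $B$ at its midpoint. The first two rows show that one percent more data reduces the optimal cost more than fortyfold. The last three rows use the same number of snapshots and show the price of interrupting the record.

| Trajectories $J$ | Surplus $r$ | Snapshots $S$ | Lower bound (Theorem 2) | Upper bound (Theorem 3) |
|---|---|---|---|---|
| 1 | 2 | 10,002 | $1.24\times10^7$ | $1.26\times10^7$ |
| 1 | 100 | 10,100 | $2.35\times10^5$ | $2.86\times10^5$ |
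| 10 | 10 | 10,100 | $2.44\times10^6$ | $2.86\times10^6$ |
| 50 | 2 | 10,100 | $1.22\times10^7$ | $1.43\times10^7$ |

*Table 1. Real numbers exchanged across the cut to compute the spectrum.*

**Remark 1.** For $J=1$, the order $d$ need not be known. Add rows to $\Gamma$ one at a time. Before each addition, compute a monic recurrence $c$ of least degree satisfied by the sketched trajectory, and stop if the new row also satisfies it. On stopping, $Zc=0$ almost surely. Since $\deg c\le d$, this forces $c=c_1$. By the proof of Theorem 1, at most $\lceil d/r\rceil+1$ rows are used.

**Remark 2.** Theorem 2 concerns exact answers with unlimited interaction, while Theorem 5 concerns approximate answers with one-way communication. Neither excludes cheaper interactive approximation on well-conditioned data. For non-admissible data, Theorem 4 controls the delay residual $R_Z$, which differs from the cost $\|Y-KX\|_F$.

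## 5. Conclusion

The communication needed to learn a Koopman spectrum from sequential observations is governed by the number of modes and the surplus of each trajectory. In the regime of Corollary 1 it is $\Theta(d^2/r)$, and asking for only one eigenvalue or one predicted entry does not change this order. Sensing schedules should therefore favor continuous coverage across hand-offs. The bit complexity of interactive approximation, as a function of both surplus and conditioning, is left open.

## Appendix

Let $T=T(\theta)\in\mathbb R^{S\times Jr}$ have the columns $\zeta^jc_i$, for $1\le i\le J$ and $0\le j<r$. Let $\tau_i\delta$ be the coefficient of $\zeta^{\nu_i-1}e_i$ in $\delta\in\mathbb P_0$, and put $\tau=\operatorname{col}(\tau_1,\dots,\tau_J)$. We first record three facts about admissible data.

**Lemma 1.**

1. *$T$ has full column rank, and $\operatorname{im}T=\ker Z$. The admissible data form a manifold parametrized by an open set of pairs $(Z_0,\theta)$. Its tangent vectors are the solutions $(\dot Z,\dot\theta)$ of*
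$$\dot Z(\zeta^jc_i)=Z(\zeta^j\dot\theta_i),\qquad 1\le i\le J,\quad 0\le j<r. \tag{4}$$
2. *For $\delta\in\mathbb P_0$ and $m\ge0$, we have $\tau H^l\delta=0$ for all $0\le l<m$ if and only if $\delta\in\mathbb P_{-m}$.*
3. *On a dense open set of admissible data, any $d$ snapshots are linearly independent.*

*Proof.* 1. Since $\zeta^j\theta_i\in\mathbb P_j$, the rows of $T$ indexed by the non-leading snapshots form a unit triangular matrix. Hence $T$ has rank $Jr=\dim\ker Z$, and $ZT=0$ gives $\operatorname{im}T=\ker Z$. The equation $ZT(\theta)=0$ also determines $Z$ polynomially from $(Z_0,\theta)$. Its solution is admissible, with $K=Z_0HZ_0^\dagger$, under the open conditions that $Z_0$ has rank $d$ and $H$ is cyclic. Linearizing this equation gives (4).

2. We have $\tau\delta=0$ exactly when $\delta\in\mathbb P_{-1}$, and then $H\delta=\zeta\delta$. The claim follows by induction on $m$.

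3. The minors of $Z$ are polynomials in $(Z_0,\theta)$, so one example suffices. Take $0<\lambda_1<\dots<\lambda_d$ and $z_{i,k}=(\lambda_1^{iS+k},\dots,\lambda_d^{iS+k},0,\dots,0)^\top$. Any $d$ of these vectors are independent, because generalized Vandermonde matrices with distinct positive nodes are nonsingular. These data are admissible with a diagonal $K$. ∎

### Proof of Theorem 1

Put $O=\operatorname{col}(\Gamma,\Gamma K,\dots,\Gamma K^{r-1})$. Then $\bar X=OZ_0$ and $\bar Y=\bar XH$, so it suffices to show that $\bar X$ has rank $d$.

Since $H$ is cyclic, there is a vector $w$ such that the rows $w^\top H^l$, $0\le l<d$, are independent. Choose $\Gamma$ so that $\Gamma Z_0$ has the rows $w^\top H^{lr}$, $0\le l<s$. Then $\bar X$ contains every row $w^\top H^l$ with $l<sr$, and has rank $d$. Some $d\times d$ minor of $\bar X$ is therefore a nonzero polynomial in $\Gamma$, and it vanishes with probability zero. ∎

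### Proof of Theorem 2

We measure each group's uncertainty by a space of perturbations of the dynamics that it cannot yet detect. We then show that the product of the two uncertainties falls, on average, by at most $r$ per message.

*Step 1: local form.* By symmetry, let $B$ produce the output. Denote the messages by $\mu_1,\dots,\mu_C$. The *view* of a group consists of its snapshots and the messages sent so far.

A smooth matrix-valued function has constant rank on some open subset of any given open set. We may therefore shrink the open set of data until all views have differentials of constant rank. Each message is constant on the fibers of its sender's view. After a further shrinking, the rank theorem gives
$$\mu_t=\varphi_t(\text{sender's snapshots},\mu_1,\dots,\mu_{t-1}),$$
with $\varphi_t$ smooth on an open subset of Euclidean space. The output has the same form, with a function $\varphi_{C+1}$. By Lemma 1(3), we may also assume that the snapshots of each group are independent.

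Let $Z_A$ contain the snapshots held *only* by $A$, and let $T_A$ contain the corresponding rows of $T$. Define $Z_B,T_B$ likewise. If $T_Aw=0$, then $Tw$ is a linear relation among the snapshots of $B$, so $w=0$. Thus $T_A$ has full column rank, and so does $T_B$.

At a given data point, define
$$E_A(t)=\operatorname{span}\{\nabla_{Z_A}\varphi_{t'}:\ t'\le t,\ \mu_{t'}\text{ is sent by }A\},$$
$$\mathcal W_A(t)=\{W\in\mathbb R^{n\times Jr}:\ WT_A^\top\in E_A(t)\}.$$
The gradients are partial gradients, with earlier messages held fixed. Write $W_{i,j}$ for the columns of $W$, and put $W_i(\zeta)=\sum_{j<r}W_{i,j}\zeta^j$. Let
$$\mathcal V_A(t)=\operatorname{span}\{W_i(\zeta):\ W\in\mathcal W_A(t),\ 1\le i\le J\}.$$
This is a space of $n$-vectors of polynomials of degree less than $r$.

Call $l\in\{1,\dots,n\}$ a *pivot* of $\mathcal V_A(t)$ if it is the position of the first nonzero entry of some element. Let $k_A(t)$ be the number of pivots. Filtering by the number of initial zero entries gives $\dim\mathcal V_A(t)\le rk_A(t)$. Hence the space
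$$\Delta_A(t)=\Big\{\delta\in\mathbb P_0:\ \sum_{j<r}V_j^\top Z(\zeta^j\delta)=0\ \text{ for all }\sum_jV_j\zeta^j\in\mathcal V_A(t)\Big\}$$
satisfies
$$\dim\Delta_A(t)\ge d-rk_A(t). \tag{5}$$
Define the same objects for $B$. Both pivot counts start at zero, because $T_A,T_B$ have full column rank. Each is nondecreasing and changes only when its own group sends a message.

Finally, consider the linear maps
$$(W,\beta)\longmapsto WT_B^\top-\sum_{t'\le t,\ \mu_{t'}\text{ sent by }B}\beta_{t'}\nabla_{Z_B}\varphi_{t'}. \tag{6}$$
Shrink the open set until these maps and their analogues for $A$ have constant rank for every $t$. Fix a data point in this set.

*Step 2: undetected perturbations.* We claim that, for every $\delta\in\Delta_A(t)$ and every $i$, there is a tangent vector such that:

- $\dot\theta_i=\delta$, and $\dot\theta_{i'}=0$ for $i'\ne i$;
- the view of $B$ after $t$ messages has derivative zero.

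Let $D\in\mathbb R^{n\times Jr}$ have the columns $D_{i,j}=Z(\zeta^j\delta)$, and zero columns for $i'\ne i$. The image of $E_A(t)^\perp$ under $\dot Z_A\mapsto\dot Z_AT_A$ has orthogonal complement $\mathcal W_A(t)$. Since $\delta\in\Delta_A(t)$, the matrix $D$ is orthogonal to $\mathcal W_A(t)$. Hence $\dot Z_AT_A=D$ for some $\dot Z_A\perp E_A(t)$.

Keep all other snapshots fixed. By (4), this defines a tangent vector. The chain rule and induction give $\dot\mu_1=\dots=\dot\mu_t=0$, which proves the claim.

*Step 3: the price of a pivot.* Let $\mathcal Z_A$ be the span of all snapshots held by $A$. For a polynomial $q$ of degree at most $r$, define
$$L_q:\mathbb P_0\to\mathcal Z/\mathcal Z_A,\qquad L_q\delta=q(K)Z\delta \bmod \mathcal Z_A .$$
Since $H$ is cyclic,
$$\dim\ker L_q\le S_A+r\qquad\text{if }q\ne0. \tag{7}$$
For a matrix of the size of $Z_B$, let $\pi$ replace each row $v^\top$ by $Z_Bv\bmod\mathcal Z_A$. Since $ZT=0$, we have $\pi(WT_B^\top)=0$ for every $W$.

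Take $W\in\mathcal W_B(t)$ and $\delta\in\Delta_A(t)$. Choose $\beta$ such that $(W,\beta)$ lies in the kernel of (6). Because the rank is constant, $(W,\beta)$ extends to a smooth family of kernel vectors near the fixed data point. Differentiate the kernel identity along the tangent vector of Step 2. The gradients in (6) are smooth functions of the view of $B$, so their derivatives vanish. Therefore
$$\dot WT_B^\top+W\dot T_B^\top\in E_B(t).$$
Row $l$ of $W\dot T^\top$ is $-W_i^{(l)}(\zeta)\,\delta$, where the superscript denotes the $l$-th entry. Applying $\pi$, and taking linear combinations over $W$ and $i$, gives
$$\big(L_{V^{(1)}}\delta,\dots,L_{V^{(n)}}\delta\big)\in\pi(E_B(t))\qquad\text{for all }V\in\mathcal V_B(t),\ \delta\in\Delta_A(t). \tag{8}$$

Put
$$f_A(t)=\big(u_A-r-rk_A(t)\big)_+,\qquad f_B(t)=\big(u_B-r-rk_B(t)\big)_+ .$$
Suppose that $l$ becomes a pivot of $\mathcal V_B$ at time $t$, and choose $V\in\mathcal V_B(t)$ whose first nonzero entry is in position $l$. The tuples (8) vanish before position $l$. By (5) and (7), their $l$-th entries fill a space of dimension at least $f_A(t)$.

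All these tuples lie in $\pi(E_B(C))$, and the contributions of distinct pivots add, by triangularity. If $B$ sends $C_B$ messages, it follows that
$$C_B\ge\dim E_B(C)\ge\sum_t\big(k_B(t)-k_B(t-1)\big)f_A(t)\ge\frac1r\sum_t\big(f_B(t-1)-f_B(t)\big)f_A(t).$$
The symmetric inequality holds for $A$. At each time at most one of $f_A,f_B$ changes, so the two sums telescope when added:
$$C\ge\frac{f_A(0)f_B(0)-f_A(C)f_B(C)}{r}.$$
By (5), we have $f_A(C)=0$ as soon as
$$\dim\Delta_A(C)\le S_A+r. \tag{9}$$
Thus every protocol satisfying (9) costs at least (1).

*Step 4: task (a).* The characteristic polynomial determines $\operatorname{tr}H^{l+1}$ polynomially for every $l\ge0$. Let $\delta\in\Delta_A(C)$. Along the tangent vector of Step 2 we have $\dot H=\delta\tau_i$, while the output has derivative zero. Hence $(l+1)\tau_iH^l\delta=0$ for all $l$ and $i$. Lemma 1(2) gives $\delta=0$, so (9) holds.

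*Step 5: tasks (b) and (c).* We use reverse-mode differentiation, as in Baur and Strassen (1983). Composing the functions $\varphi_t$ defines a smooth function $F$ on an open subset of $\mathbb R^{n\times S}$. It equals the required output on the admissible data under consideration. Put
$$a_{C+1}=1,\qquad a_t=\sum_{t'>t}a_{t'}\frac{\partial\varphi_{t'}}{\partial\mu_t}.$$
For $t=C,\dots,1$, the group that did not send $\mu_t$ announces the part of this sum involving its own functions $\varphi_{t'}$. By downward induction, the sender of $\mu_t$ then knows $a_t$.

The extended protocol has $2C$ smooth messages. At its end, $B$ can evaluate $\nabla_{Z_B}F=\sum_ta_t\nabla_{Z_B}\varphi_t$, since only its own functions contribute. We apply Steps 1–3 to this extended protocol and verify (9) at time $2C$.

For fixed $\theta$, the admissible data are open in the linear space $\{Z:ZT=0\}$. In task (b), $F$ is locally constant on this space, so every row of $\nabla F$ lies in $\operatorname{im}T$. Some row is nonzero, because the output has nonzero derivative with respect to $\theta$.

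In task (c), put $v_0=\zeta^rc_i-\zeta^{\nu_i+r}e_i\in\mathbb P_r$. The next snapshot is $-Zv_0$. If its $l$-th entry is requested, row $l$ of $\nabla F$ therefore lies in $-v_0+\operatorname{im}T$.

In both cases, some row of $\nabla F$ has the form
$$v=v_*+\sum_{i'}q_{i'}c_{i'} .$$
Here $v_*$ is constant, the polynomials $q_{i'}$ have degree at most $r$ and depend smoothly on the data, and their coefficients of $\zeta^r$ are constant. Moreover, $q_i\ne0$ at the fixed data point for some $i$.

Let $\delta\in\Delta_A(2C)$, and differentiate along the tangent vector of Step 2 for this $i$:
$$\dot v=-q_i\delta+\sum_{i'}\dot q_{i'}c_{i'} .$$
The entries of $v$ indexed by $Z_B$ are smooth functions of the final view of $B$, so their derivatives vanish. Hence $Z\dot v=-q_i(K)Z\delta$ belongs to $\mathcal Z_A$. This shows that $\Delta_A(2C)\subseteq\ker L_{q_i}$, and (7) gives (9). Therefore $2C$ is at least (1). ∎

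### Proof of Theorem 3

The lower bound follows from (1), since $u_A+u_B\le2d-S<d$.

For the upper bound, both groups first apply a shared Gaussian $d\times n$ matrix to their snapshots. Almost surely, this preserves $H$ and makes the first $S_A$ rows of the snapshot matrix of $A$ invertible. We may thus assume this property and $n=d$. The snapshots of $A$ span $\mathcal Z_A=Z\mathbb P_{-m}$, and $u_A=Jm$. Put
$$s=J\big(\lceil(m-1)/r\rceil+1\big)\le u_A/r+2J .$$

The groups share a Gaussian matrix $\Gamma_2\in\mathbb R^{s\times u_A}$. Group $A$ sends the unique $\Gamma_1\in\mathbb R^{s\times S_A}$ for which $\Gamma=[\Gamma_1\ \Gamma_2]$ annihilates $\mathcal Z_A$. Now $B$ knows every sketch $\Gamma z_{i,k}$, because the sketches of the snapshots of $A$ are zero. From $\bar y_{i,\nu_i}=\bar X\theta_i$, it obtains each $\theta_i$ modulo $\ker\bar X$.

For every $\Gamma_2$, this kernel contains $\mathbb P_{-(m+r-1)}$. To see that equality is possible, let $\Gamma Z_0$ consist of the blocks $\tau H^{\min\{lr,\,m-1\}}$, for $0\le l\le\lceil(m-1)/r\rceil$. By Lemma 1(2), this $\Gamma$ annihilates $\mathcal Z_A$. The resulting $\bar X$ contains $\tau H^l$ for all $l<m+r-1$, so its kernel is $\mathbb P_{-(m+r-1)}$. Since $\bar X$ is linear in $\Gamma_2$, the same holds for almost every $\Gamma_2$.

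Write $\theta_i=\theta_i'+\theta_i''$, where $\theta_i'\in\mathbb P_{-m}$ and $\theta_i''$ is supported on the other $u_A$ coordinates. Group $B$ knows $\theta_i''$. It sends this vector and the first $S_A$ entries of $z_{i,\nu_i}-Z\theta_i''=Z\theta_i'$. These determine $\theta_i'$ for $A$, which then knows $H$.

Using $S_A\le u_B+J(r+1)$ and $u_A+S_A=d$, the cost is
$$sS_A+Jd\le\frac{u_Au_B}{r}+2Ju_A+2JS_A+Jd=\frac{u_Au_B}{r}+3Jd .\qquad ∎$$

### Proof of Corollary 1

Suppose that $Jr\le d/8$, so that $d\ge8$. Let $A$ be the shortest initial list of agents with $S_A\ge d/2$. Then $S_A\le3d/4$ and $S_B\le S+1-S_A\le3d/4$. Both factors in the numerator of (1) are at least $d/8$, and Theorem 2 gives the lower bound.

Algorithm 1 costs at most $(9/8)^2d^2/r$ and gives $H$ to every agent. Task (c) needs at most $d\le d^2/(8r)$ further numbers. This proves the upper bound.

It remains to treat $J=1$ and $r>d/8$. Applying Algorithm 1 to the first $d+\min\{r,d\}$ snapshots costs $O(d)$. For the converse, let $B$ be the single agent that produces the output. Its snapshots are generically independent, so $T_A$ has full column rank, and $\dim\mathcal V_A(C)=\dim\mathcal W_A(C)\le C$. Steps 2 and 4 above do not use the assumption on the deficits, and they give $\Delta_A(C)=\{0\}$. Hence $C\ge\dim\mathcal V_A(C)\ge d$. ∎

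The last two proofs use the following standard estimate.

**Lemma 2** (Davidson and Szarek, 2001, Theorem II.13). *Consider an $s\times k$ matrix, $k\le s$, with independent $\mathcal N(0,1/s)$ entries. For $t>0$, all its singular values are within $(\sqrt k+t)/\sqrt s$ of $1$, except with probability at most $2e^{-t^2/2}$.*

### Proof of Theorem 4

For each $r$-th root of unity $\omega$, put $v_\omega=g(\omega\zeta)v$. Parseval's identity gives
$$R_Z(v)^2=\frac1r\sum_\omega\|Zv_\omega\|^2, \tag{10}$$
and likewise for $\hat Z$. For $0<|\alpha|\le\pi$,
$$|g(e^{\mathrm i\alpha})|=\Big|\frac{\sin(h\alpha/2)}{h\sin(\alpha/2)}\Big|^b\le\min\Big\{1,\Big(\frac{\pi}{h|\alpha|}\Big)^b\Big\}.$$

Expand component $i$ of $v_\omega$ in the orthonormal Fourier basis of $\mathbb C^{\nu_i+r}$. Its coefficient at a $(\nu_i+r)$-th root of unity $\xi$ is $g(\omega\xi)$ times the coefficient of $v_i$. Write $v_\omega=v_\omega'+v_\omega''$, where $v_\omega'$ retains the frequencies with $|\arg(\omega\xi)|<2\pi/h$. Then
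$$\|v_\omega\|\le\|v\|,\qquad\|v_\omega''\|\le2^{-b}\|v\| .$$
At most $2S/h+J\le3Sb/r$ frequencies are retained. The real and imaginary parts of $Zv_\omega'$ therefore lie in a subspace of $\mathbb R^n$ that has dimension at most $6Sb/r$ and does not depend on $v$.

Apply Lemma 2, with $t^2=2\ln(4S/\gamma)$, to these $r$ subspaces and to the spans of the $S$ individual snapshots. With probability at least $1-\gamma$, the matrix $\Gamma$ preserves norms within a factor $1\pm\epsilon$ on all of them. In particular, $\|\Gamma Z\|_F\le2\|Z\|_F$. The triangle inequality now gives
$$\big|\|\hat Zv_\omega\|-\|Zv_\omega\|\big|\le\epsilon\|Zv_\omega\|+(1+\epsilon)\|Zv_\omega''\|+\|\Gamma Zv_\omega''\|+\|(\hat Z-\Gamma Z)v_\omega\| .$$
The last three terms sum to at most $5\cdot2^{-b}\|Z\|_F\|v\|\le\eta\|v\|$. By (10) and Minkowski's inequality, (2) follows. Finally,
$$(1-\epsilon)R_Z(\hat c)\le R_{\hat Z}(\hat c)+\eta\|\hat c\|\le R_{\hat Z}(v)+\eta\|v\|\le(1+\epsilon)R_Z(v)+2\eta\|v\| .\qquad ∎$$

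### Proof of Theorem 5

*Upper bound.* The assumptions give $\|\theta\|\le16$ and $\sqrt S/8\le\|Z\|_F\le2\sqrt S$. Apply Theorem 4 with $\epsilon=1/2$, $\gamma=1/3$ and $\eta=10\cdot2^{-b}\sqrt S$, and write $\hat c=\zeta^d-\hat\theta$. Since $R_Z(c_1)=0$ and $\sum_jg_j^2\ge1/r$, inequality (3) gives
$$\frac{\|\hat\theta-\theta\|}{8\sqrt r}\le R_Z(\hat c)\le4\eta\|c_1\|\le68\,\eta .$$
Thus $b=O(\log(1/\varepsilon))$ suffices. Group $A$ sends $s=O(db/r)$ numbers per snapshot, each rounded to $O(b)$ bits.

*Lower bound.* Put $a=\lfloor d/2\rfloor$, $M=a-2r+1$ and $Q=\lfloor1/(8d\varepsilon)\rfloor$. For large $d$ we have $M\ge0.48\,d$ and $Q\ge\varepsilon^{-1/2}\ge M$. Let
$$\xi(\zeta)=\sum_{k=r}^{a-r}\xi_k\zeta^k,\qquad u=\frac{\xi}{4MQ},\qquad\theta=\frac12+u,$$
where the $\xi_k$ are independent and uniform on $\{0,\dots,Q-1\}$. Distinct values of $\theta$ are more than $2\varepsilon$ apart, so a successful output determines $\xi$. Independently, let $Z_0$ have independent $\mathcal N(0,1/n)$ entries.

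We check that these data satisfy the assumptions with high probability. The coefficients of $u$ are nonnegative and sum to at most $1/4$. Hence $|\theta(\lambda)|\le\frac34|\lambda|^d$ for $|\lambda|\ge1$, and $H$ is Schur stable.

For $j\le r$ and $\delta\in\mathbb P_0$, write $\zeta^j\delta=\delta'+\zeta^d\delta''$, where $\delta'$ is supported on degrees $j,\dots,d-1$ and $\deg\delta''<j$. Then
$$H^j\delta=\delta'+\tfrac12\delta''+u\delta'',\qquad\|u\delta''\|\le\tfrac14\|\delta\| .$$
The singular values of $H^j$ therefore lie in $[1/4,5/4]$. By Lemma 2, those of $Z_0$ lie in $[1/2,3/2]$, except with probability $2e^{-n/72}$. The windows $Z_0H^j$ then meet the required bounds. For large $d$, group $B$ consequently recovers $\xi$ with probability at least $1/2$.

Let $\Xi$ consist of all random seeds and the snapshots $z_k$ with $k<r$ or $a\le k<d$. Since $z_{d+j}=\frac12z_j+Z(\zeta^ju)$, the data of $B$ are determined by $\Xi$ and
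$$w=\big(Z(\zeta^j\xi)\big)_{0\le j<r}.$$
The vector $w$ involves only $\xi$ and $z_r,\dots,z_{a-1}$.

Keep $Z_0$ and the seeds, and draw $m=\lfloor M/(12r)\rfloor\ge1$ independent copies $\boldsymbol\xi=(\xi^1,\dots,\xi^m)$. Let $\mathbf w=(w^1,\dots,w^m)$ be the corresponding vectors. The $C$-bit message $\Pi$ of $A$ is the same for all copies, and each $\xi^l$ can be recovered from $(\Pi,\Xi,w^l)$ with probability at least $1/2$. Fano's inequality, and the independence of $\Xi$ from $(\boldsymbol\xi,\mathbf w)$, give the mutual information bounds
$$m\Big(\frac M2\log_2Q-1\Big)\le I(\boldsymbol\xi;\Pi,\Xi,\mathbf w)\le C+I(\boldsymbol\xi;\mathbf w).$$

Given $\boldsymbol\xi$, the vector $\mathbf w$ is centered Gaussian. By shift invariance of the inner product, its covariance is determined by the $m^2r$ integers
$$\langle\zeta^j\xi^l,\xi^{l'}\rangle,\qquad0\le j<r,\quad1\le l,l'\le m .$$
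Each lies in $[0,Q^3)$, so $I(\boldsymbol\xi;\mathbf w)\le3m^2r\log_2Q\le\frac14mM\log_2Q$. Therefore
$$C\ge m\Big(\frac M4\log_2Q-1\Big)=\Omega\Big(\frac{d^2}{r}\log\frac1\varepsilon\Big).\qquad ∎$$
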